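\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

\title{On the Douglas--Rachford and Peaceman--Rachford algorithms\\
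for random, possibly disjoint, cones:\\
dimension-free convergence and the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best approximation problem for two translated closed convex cones
in random position. The cones are arbitrary and the problem may be inconsistent.
Away from the feasibility threshold we prove a \emph{global} error bound whose
constant depends neither on the dimension nor on the shape of the cones.
As a result, the Douglas--Rachford and Peaceman--Rachford algorithms find the
generalized solution and the gap vector at a dimension-free linear rate.
In the inconsistent case they are applied to Yosida approximations of the normal
cone operators; we show that linear convergence can fail without this change.
We then determine the best possible rate in high dimension. It is an explicit
function of the two statistical dimensions. The Peaceman--Rachford algorithm
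with explicit parameters attains it for every pair of cones, and no method based
on projections does better for all pairs.
\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\;X=\RR^d,\text{ and $C_1$ and $C_2$ are nonempty closed convex cones in $X$.}\;}
\]
The projector onto a closed convex set $C$ is $P_C$, and its normal cone operator
is $N_C$. The \emph{statistical dimension} of a cone $C$ is
$\delta(C)=\mathbb E\norm{P_C\zeta}^2$, where $\zeta$ is a standard Gaussian
vector \cite{ALMT}. It equals $\dim C$ for a subspace, and the polar cone has
$\delta(C^\circ)=d-\delta(C)$. We put the cones in random position:
\[
\boxed{\;U=Q_1C_1\quad\text{and}\quad V=q+Q_2C_2.\;}
\]
Here $Q_1,Q_2$ are uniformly distributed orthogonal matrices. The translation $q$
and a target point $w$ are standard Gaussian vectors, and all four objects are
independent. Let $v=P_{\overline{U-V}}\,0$ be the \emph{gap vector}. Our problem is
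\begin{equation}\tag{P}\label{P}
\text{minimize}\quad\tfrac12\norm{x-w}^2\quad\text{subject to}\quad x\in U\cap(v+V).
\end{equation}
Its solution $\overline x$, when it exists, is the \emph{generalized solution}.
If $U$ meets $V$, then $\overline x=P_{U\cap V}w$. When $C_2$ is a subspace, $V$
is the solution set of a Gaussian linear system. Thus \eqref{P} includes random
linear, second-order cone and semidefinite least-squares problems.

For $A\colon X\rightrightarrows X$, put $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$.
The Douglas--Rachford ($0<\lambda<1$) and Peaceman--Rachford ($\lambda=1$)
algorithms \cite{LM} iterate
\begin{equation}\label{e:iter}
z_{n+1}=(1-\lambda)z_n+\lambda R_BR_Az_n .
\end{equation}
Given $r_1,r_2>-1$ with $r_1+r_2>0$, we consider two pairs of operators:
\begin{align}
A&=r_1(\Id-w)+N_U, & B&=r_2(\Id-w)+N_V;\label{e:direct}\\
A&=(r_1\Id+N_U^{-1})^{-1}, & B&=(r_2\Id+N_V^{-1})^{-1}.\label{e:yosida}
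\end{align}
They are maximally monotone when $r_1,r_2\ge0$. For all admissible parameters,
\[
J_Az=P_U\Big(\frac{z+r_1w}{1+r_1}\Big)\ \text{ for \eqref{e:direct}},\qquad
J_Az=\frac{P_Uz+r_1z}{1+r_1}\ \text{ for \eqref{e:yosida}},
\]
and likewise for $B$. So step $n$ of \eqref{e:iter} calls each of $P_U$ and $P_V$
once. We denote the two outputs by $x_n\in U$ and $y_n\in V$, and we set
\[
\err_n=\norm{x_n-\overline x}+\norm{x_n-y_n-v}.
\]
For $r_1=r_2=\lambda=1$, the pair \eqref{e:direct} with $z_0=w$ gives Dykstra's
algorithm, and the pair \eqref{e:yosida} gives alternating projections.

Burachik, Caldwell, Kaya, Moursi and Saurette \cite{BCKMS} proved that the shadow
sequences of both algorithms converge on inconsistent problems, provided that $A$
is uniformly monotone and a normal solution exists; see also \cite{BM}. Their
theorems give no rate. They tested \eqref{e:direct} on an orthant and a random
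affine subspace. The best parameter seemed to depend on the dimensions rather than
on the sample. Peaceman--Rachford usually needed the fewest iterations, but it
gave a poor estimate of $v$. These observations lead to two questions. How fast
are the algorithms on a typical problem, and could another method be faster?

The rates in the literature do not settle this. For two subspaces, rates and
optimal parameters are functions of the principal angles \cite{AC,FG}.
For polyhedral data, convergence is linear with instance-dependent constants
\cite{DH,DZ}. For the common curved cones, recent work proves \emph{local} linear
convergence under strict complementarity \cite{DLY,LHLGY}. For random linear
programs, Xiong \cite{Xiong} obtains bounds that are polynomial in the dimension
for a restarted primal-dual method. Dimension-free estimates are known for the
condition number of random homogeneous conic feasibility problems
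\cite{AL2} (see also \cite{AB}), and for the recovery of a vector chosen
independently of the random matrix \cite{ORS}. In \eqref{P}, however, the geometry
that matters is the geometry near $\overline x$, and this point depends on the
rotations.

Set $\delta_i=\delta(C_i)/d$. Feasibility has a phase transition at
$\delta_1+\delta_2=1$ \cite{ALMT}. We fix $\varepsilon>0$, and our only hypothesis
on the cones is
\begin{equation}\label{e:ass}
\boxed{\;\varepsilon\le\delta_1,\delta_2\le1-\varepsilon
\quad\text{and}\quad|\delta_1+\delta_2-1|\ge\varepsilon.\;}
\end{equation}
In the \emph{consistent regime} $\delta_1+\delta_2>1$ we use \eqref{e:direct} and
set $\kappa_i=1-\delta_i$. In the \emph{inconsistent regime} $\delta_1+\delta_2<1$
we use \eqref{e:yosida}, unless stated otherwise, and set $\kappa_i=\delta_i$.
In both regimes $\kappa_i\ge\varepsilon$ and $\kappa_1+\kappa_2\le1-\varepsilon$, so
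\begin{equation}\label{e:rho}
\boxed{\;\rho=\sqrt{\frac{\kappa_1\kappa_2}{(1-\kappa_1)(1-\kappa_2)}}\;}
\qquad\text{satisfies}\qquad\varepsilon\le\rho\le(1+\varepsilon)^{-1/2}.
\end{equation}

\emph{We aim to show that, for arbitrary cones and on both sides of the
transition, the number of iterations needed for \eqref{P} does not grow with the
dimension, that $\rho$ is the best rate a projection method can guarantee, and
that Peaceman--Rachford attains it.}

We prove the following.
\begin{enumerate}[label=(C\arabic*),itemsep=3pt]
\item With probability exponentially close to one, a global error bound holds with
a constant independent of $d$ and of the cones (Theorem~\ref{t:growth} and
Corollary~\ref{c:eb}). No polyhedrality, smoothness or strict complementarity is
assumed. This is the main technical result. Its proof compares the problem with a
\emph{nonconvex} one that has, on average, exactly one critical point.
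\item The algorithms converge linearly from every starting point, at a
dimension-free rate that holds for all $n$ (Theorem~\ref{t:DR}).
\item Peaceman--Rachford with $r_i=1-2\kappa_i$ has relative error $O(\rho^n)$, for
each fixed $n$ as $d\to\infty$ (Theorem~\ref{t:PR}). When the cones are subspaces,
every method that uses $2n$ projections has relative error at least of order
$\rho^n$ (Theorem~\ref{t:lower}). This determines the number of projections needed
for the worst pair of cones up to an \emph{additive} constant.
\item We return to the iteration of \cite{BCKMS} in the inconsistent regime. For a
Lorentz cone its error is at least of order $1/n$ for all parameters
(Example~\ref{x:lorentz}). For an orthant we find its asymptotically best
parameters in closed form (Example~\ref{x:orthant}).
\end{enumerate}

\medskip
Three tools come from elsewhere. Averaging over the rotations that preserve the
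span of a face is a device of conic integral geometry; see \cite{AL1}.
The choice $r_i=1-2\kappa_i$ is the divergence-free condition of orthogonal and
vector approximate message passing \cite{MP,RSF}, whose link with
Peaceman--Rachford is known (see \cite{GAK}). Lemma~\ref{l:orth} is a short version
of the state evolution argument in \cite{RSF,FPRSS}. It controls the difference of
consecutive iterates, and (C1) turns this into a bound on the distance to the
solution. Finally, the lower bound uses the reduction of adaptive methods to block
Krylov methods from \cite{Chewi}.

\subsection*{Organization and notation}
Section~\ref{s:aux} gathers probabilistic facts and puts the two regimes in a
common form. The error bound is proved in Section~\ref{s:static} and the rates in
Section~\ref{s:dyn}. Section~\ref{s:app} treats linear constraints, and
Section~\ref{s:conc} lists what remains open.

For convex analysis we refer to \cite{BC}. The letters $c$ and $L$ denote positive
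constants that depend only on $\varepsilon$ and may change from line to line.
The symbol $o(\cdot)$ refers to convergence in probability as $d\to\infty$,
uniformly over the cones satisfying \eqref{e:ass}, with iteration indices fixed.
For $a=(a_1,a_2)\in X\times X$ we write $\norm a^2=\norm{a_1}^2+\norm{a_2}^2$.

\section{Auxiliary results}\label{s:aux}

\subsection{Faces and the statistical dimension}

Let $F$ be a face of a polyhedral cone $D$. Then $F^\diamond=D^\circ\cap F^\perp$
is the normal cone of $D$ at every point of $\ri F$, and it spans $F^\perp$.
The sets $\ri F^\diamond$ partition $D^\circ$. Let $\alpha(F)$ be the standard
Gaussian measure of $F$ within its span, and set
$\omega(F)=\alpha(F)\alpha(F^\diamond)$.

\begin{fact}\label{f:faces}
We have $\sum_F\omega(F)=1$. For each $t>0$ there is $c_t>0$, depending only on $t$,
such that the faces with $|\dim F-\delta(D)|\ge td$ have total weight at most
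$2e^{-c_td}$.
\end{fact}
\begin{proof}
See \cite[Section~2.2]{AL1} and \cite[Theorem~4.8 and Corollary~4.10]{MT}.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $D$ be a closed convex cone, $\kappa=\delta(D)/d$ and $\Gamma=P_D-\kappa\Id$.
Then $\Gamma$ is nonexpansive and has the following properties.
\begin{enumerate}
\item For all $x,y\in X$,
$\norm{\Gamma x-\Gamma y}^2\le\kappa(1-\kappa)\norm{x-y}^2
+(1-2\kappa)\scal{\Gamma x-\Gamma y}{x-y}$.
\item If $k$ is fixed and $G\in\RR^{d\times k}$ has independent $N(0,1/d)$ entries,
then $\sup_{\norm\xi\le1}\norm{G\tran\Gamma(G\xi)}=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Nonexpansiveness follows from $\Gamma=(1-\kappa)P_D-\kappa(\Id-P_D)$.

(i): Substitute $P_D=\Gamma+\kappa\Id$ in
$\norm{P_Dx-P_Dy}^2\le\scal{P_Dx-P_Dy}{x-y}$.

(ii): Fix a unit vector $\xi$. The variable
$\scal{G\xi}{P_DG\xi}=\norm{P_DG\xi}^2$ has mean $\kappa$. Its variance is at most
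$4/d$ by the Gaussian Poincar\'e inequality. If $\xi'\perp\xi$ is a unit vector,
then $G\xi'$ is independent of $G\xi$, so $\scal{G\xi'}{P_DG\xi}$ has mean $0$ and
variance at most $1/d$. Since $G\tran G=\Id+o(1)$, we get
$G\tran\Gamma(G\xi)=o(1)$. This expression is positively homogeneous and
$\norm G^2$-Lipschitz in $\xi$, so a finite net of the sphere gives the supremum.
\end{proof}

\subsection{Random rotations and random subspaces}

\begin{fact}\label{f:haar}
Suppose that finitely many vectors of the form $Q_i\xi$ or $Q_i\tran\xi$ are
revealed in turn, each query being determined by the earlier answers and by
variables independent of $(Q_1,Q_2)$. Given this information, $Q_1$ and $Q_2$ are
independent, and each is uniformly distributed among the orthogonal matrices that
agree with the answers.
\end{fact}
\begin{proof}
This follows by induction from the invariance of Haar measure; see \cite{RSF,Lu}.
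\end{proof}

\begin{fact}\label{f:sub}
Let $E_1,E_2$ be independent uniformly distributed subspaces of dimensions $j_1,j_2$.
\begin{enumerate}
\item Set $\eta=(\varepsilon/24)^2$. If $j_1+j_2\le(1-\varepsilon/2)d$, then with
probability at least $1-2e^{-cd}$ we have $\norm{a_1+a_2}^2\ge\eta\norm a^2$ on
$E_1\times E_2$.
\item Every fixed nonempty product in which the factors $P_{E_1}-(j_1/d)\Id$ and
$P_{E_2}-(j_2/d)\Id$ alternate has trace $o(d)$.
\item Suppose that $j_1/d\to\frac12$ and $j_2/d\to\kappa\in\left]0,\frac12\right[$.
Then the set of numbers $\cos2\theta$, where $\theta$ runs over the $j_2$ principal
angles, converges in probability and in Hausdorff distance to $[-s,s]$, where
$s=2\sqrt{\kappa(1-\kappa)}$.
\end{enumerate}
\end{fact}
\begin{proof}
(i): Write $E_i$ as the range of a standard Gaussian matrix $G_i$. With the stated
probability, the singular values of $[G_1\ G_2]$ lie in
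$[\varepsilon\sqrt d/8,\,3\sqrt d]$ by \cite[Theorem~II.13]{DS}. Apply this to
$a_i=G_i\xi_i$.
(ii): This is asymptotic freeness for the orthogonal group; see \cite{CS}.
(iii): The limiting distribution is found in \cite{Wachter}. For the two extreme
angles, apply \cite{Johnstone} to $(E_1,E_2)$ and to $(E_1^\perp,E_2)$.
\end{proof}

\subsection{A common form for the two regimes}

Set
\[
(D_1,D_2,g,h)=\begin{cases}
(C_1^\circ,\,C_2^\circ,\,w,\,q)&\text{in the consistent regime},\\
(C_1,\,-C_2,\,q,\,0)&\text{in the inconsistent regime}.
\end{cases}
\]
Thus $\delta(D_i)=\kappa_id$. Put $K_i=Q_iD_i$, $K=K_1\times K_2$ and
$(w_1,w_2)=(g,g-h)$. Both regimes will reduce to minimizing over $K$ the function
\[
\boxed{\;\Psi(a)=\tfrac12\norm{a_1+a_2}^2-\scal{w_1}{a_1}-\scal{w_2}{a_2}.\;}
\]
Let $\sigma_i=(1-r_i)/2<1$ and $\Delta=1-\sigma_1-\sigma_2>0$. Define
\[
\Phi_i=\frac{P_{K_i}-\sigma_i\Id}{1-\sigma_i},\qquad
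p_1=\Delta g+\sigma_2h,\qquad p_2=\Delta g-(1-\sigma_2)h,
\]
and
\[
\boxed{\;Su=p_1-\Phi_2(p_2-\Phi_1u).\;}
\]
To any $u_1,u_2\in X$ we attach $a_i=P_{K_i}u_i/\Delta$ and
$b_i=(u_i-P_{K_i}u_i)/(1-\sigma_i)$. Then
\begin{equation}\label{e:ab}
b_i\in N_{K_i}a_i,\qquad u_i=\Delta a_i+(1-\sigma_i)b_i,\qquad
\Phi_iu_i=u_i-b_i=\Delta a_i-\sigma_ib_i .
\end{equation}

\begin{lemma}\label{l:form}
Substitute $u=\frac12(z+r_1w)$ in the consistent regime and $u=\Delta z$ in the
inconsistent regime. Take $(u_1,u_2)=(u,\,p_2-\Phi_1u)$.
\begin{enumerate}
\item The map $R_BR_A$ becomes $S$. The outputs $(x,y)$ of the two projections are
$(b_1,q+b_2)$ in the consistent regime and $(a_1,q-a_2)$ in the inconsistent regime.
\item Suppose that $\Psi$ has a unique minimizer $\overline a$ over $K$, and set
$\overline b_i=w_i-\overline a_1-\overline a_2$. Then \eqref{P} has a solution.
In the consistent regime, $v=0$ and $\overline x=\overline b_1=q+\overline b_2$.
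In the inconsistent regime, $v=-\overline b_1$ and
$(\overline x,\overline x-v)=(\overline a_1,q-\overline a_2)$ is the only pair of
nearest points of $U$ and $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textsc{Consistent regime.} By Moreau's decomposition,
$x=P_Uu/(1-\sigma_1)=b_1=u-\Phi_1u$. Hence $R_Az=r_1w-2\Phi_1u$ and
$\frac12(R_Az+r_2w)=u_2+(1-\sigma_2)q$. It follows that
$y=q+b_2=q+u_2-\Phi_2u_2$, and then
$\frac12(R_BR_Az+r_1w)=\Delta w+\sigma_2q-\Phi_2u_2=Su$.
The optimality condition $\overline b_i\in N_{K_i}\overline a_i$ is equivalent to
$\overline a_i\in N_{Q_iC_i}\overline b_i$. So the point
$\overline x=\overline b_1=q+\overline b_2$ satisfies
$w-\overline x\in N_U\overline x+N_V\overline x$, that is, $\overline x=P_{U\cap V}w$.

\textsc{Inconsistent regime.} Here $x=P_Uz=a_1$ and $R_A=\Phi_1$. Also
$P_V=q-P_{K_2}(q-\cdot)$ and $R_B=q-\Phi_2(q-\cdot)$. Since $p_1=p_2=\Delta q$ and
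$\Phi_i$ is positively homogeneous, (i) follows. For (ii), note that
$2\Psi(a)=\norm{a_1-(q-a_2)}^2-\norm q^2$, and that $(a_1,q-a_2)$ runs over
$U\times V$ as $a$ runs over $K$.
\end{proof}

\section{Generalized solutions and a dimension-free error bound}\label{s:static}

We want to show that $\Psi$ grows quadratically on $K$, although its Hessian has a
$d$-dimensional kernel. For $\nu\in[0,1[$, set
\[
\Psi_\nu=\Psi-\tfrac\nu2\norm{\cdot}^2 .
\]
At a \emph{global} minimizer of $\Psi_\nu$, minimality is itself a quadratic growth
inequality. We shall see that $\Psi_\nu$ has on average one critical point on $K$,
and that it very likely has a minimizer. A typical critical point is therefore a
global minimizer. A small measure-preserving rotation of the cones then carries the
growth inequality over to $\Psi$.

Up to the end of the proof of Theorem~\ref{t:growth}, $h$ is a fixed vector with
$\norm h\le2\sqrt d$. In the next three lemmas, $D_1$ and $D_2$ are polyhedral.
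For a pair $F=(F_1,F_2)$ of their faces, put $\omega(F)=\omega(F_1)\omega(F_2)$ and
$E_i=Q_i\spn F_i$. Consider the linear system
\begin{equation}\tag{L$_\nu$}\label{L}
a_i\in E_i,\qquad b_i=w_i-a_1-a_2+\nu a_i\in E_i^\perp\qquad(i=1,2).
\end{equation}
Here $b=-\nabla\Psi_\nu(a)$. Define the symmetric operator
$Ha=(a_1+P_{E_1}a_2,\;a_2+P_{E_2}a_1)$ on $E_1\times E_2$, so that
$\scal{Ha}{a}=\norm{a_1+a_2}^2$. Then \eqref{L} reads
\begin{equation}\label{e:H}
(H-\nu\Id)a=(P_{E_1}w_1,P_{E_2}w_2),\qquad
b_1=P_{E_1^\perp}(w_1-a_2),\qquad b_2=P_{E_2^\perp}(w_2-a_1).
\end{equation}
Call $(E_1,E_2,g)$ \emph{$\nu$-regular} if \eqref{L} has a unique solution, with
$a_i\ne0$ unless $E_i=\{0\}$ and $b_i\neq0$ unless $E_i=X$. Let $\cS_\nu(F)$ be the
event that $(E_1,E_2,g)$ is $\nu$-regular and
\[
a_i\in Q_i\ri F_i,\qquad b_i\in Q_i\ri F_i^\diamond\qquad(i=1,2).
\]

\begin{lemma}\label{l:count}
\leavevmode
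\begin{enumerate}
\item If $0<\nu<1$, then $(E_1,E_2,g)$ is almost surely $\nu$-regular.
\item On the event of $\nu$-regularity, $\PP(\cS_\nu(F)\mid E_1,E_2,g)=\omega(F)$.
Omitting ``$\,\ri$'' changes $\cS_\nu(F)$ by a null set.
\item On $\cS_0(F)$, the solution $a$ minimizes $\Psi$ over $K$. The events
$\cS_0(F)$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): If $H-\nu\Id$ is singular, then $\det((1-\nu)^2\Id-P_{E_1}P_{E_2})=0$. This
determinant is an analytic function on a connected product of Grassmannians, and it
is nonzero for coordinate subspaces. So the solution is almost surely unique.

The solution is affine in $g$. By symmetry it suffices to show that the linear parts
of $a_1$ and $b_1$ are nonzero outside the stated exceptions. To do so, take
$w_1=w_2=g$. If $a_1=0$ for all $g$, then $(1-\nu)a_2=P_{E_2}g$, so
$b_1=(\Id-(1-\nu)^{-1}P_{E_2})g$. This operator is invertible, whence
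$E_1^\perp=X$. If $b_1=0$ for all $g$, then $b_2=\nu(a_2-a_1)\in E_2^\perp$. Thus
$a_2=P_{E_2}a_1$ and $g=((1-\nu)\Id+P_{E_2})a_1$, whence $E_1=X$.

(ii): The solution is determined by $(E_1,E_2,g)$. Given this triple, $Q_1$ and $Q_2$
are independent, and the law of $Q_i$ is invariant under left multiplication by
$O(E_i)\times O(E_i^\perp)$. So the four vectors $Q_i\tran a_i$ and $Q_i\tran b_i$
have independent uniform directions in $\spn F_i$ and $F_i^\perp$, whenever these
spaces are nontrivial. The four conditions therefore hold independently with
probabilities $\alpha(F_i)$ and $\alpha(F_i^\diamond)$, with or without ``$\ri$''.

(iii): On $\cS_0(F)$ we have $-\nabla\Psi(a)\in N_Ka$, and $\Psi$ is convex. All
minimizers have the same sum $a_1+a_2$, hence the same $b_i$. The condition
$b_i\in Q_i\ri F_i^\diamond$ then determines $F_i$.
\end{proof}

Set $\beta=\sqrt{\varepsilon/8}$. Let $\cG(F)$ be the event, determined by
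$(E_1,E_2,g)$, on which the following hold:
\begin{enumerate}[label=(G\arabic*)]
\item $\dim E_1$, $\dim E_2$ and $d-\dim E_1-\dim E_2$ are at least $\varepsilon d/2$;
\item $H\succeq\eta\Id$ and $\norm g\le2\sqrt d$;
\item the four vectors $\overline a_i,\overline b_i$ that solve (L$_0$) have norm at
least $\beta\sqrt d$.
\end{enumerate}
On $\cG(F)$ the triple is $0$-regular, $\norm{(w_1,w_2)}\le5\sqrt d$, and
$\norm{\overline a}\le5\sqrt d/\eta$.

\begin{lemma}\label{l:good}
We have $\sum_F\omega(F)\,\PP(\cG(F)^{\mathsf c})\le Le^{-cd}$. Consequently,
$\bigcup_F\big(\cS_0(F)\cap\cG(F)\big)$ has probability at least $1-Le^{-cd}$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:faces} with $t=\varepsilon/4$, the pairs that violate (G1) have
exponentially small total weight. For any other pair, (G2) fails with exponentially
small probability by Fact~\ref{f:sub}(i).

Now fix $E_1,E_2$ with $H\succeq\eta\Id$, and put $E_0=(E_1+E_2)^\perp$. Adding a
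vector of $E_i$ to $g$ adds that vector to $\overline a_i$. Adding a vector of $E_0$
to $g$ adds it to $\overline b_1$ and to $\overline b_2$. So each vector in (G3) has
the form $P_Eg+y$, where $\dim E\ge\varepsilon d/2$ and $y$ is independent of $P_Eg$.
By Anderson's inequality, its norm is below $\beta\sqrt d$ with probability at most
$\PP(\norm{P_Eg}^2\le\frac14\dim E)\le e^{-cd}$. This proves the first claim.
By Lemma~\ref{l:count}(ii)\&(iii), the union has probability
$\sum_F\omega(F)\PP(\cG(F))$.
\end{proof}

We also need a crude coercivity estimate. Sharper ones for related models are in
\cite{AB,AL2}.

\begin{lemma}\label{l:coer}
There is $\eta'>0$, depending only on $\varepsilon$, such that with probability at
least $1-Le^{-cd}$ we have $\norm{a_1+a_2}^2\ge\eta'\norm a^2$ on $K$.
\end{lemma}
\begin{proof}
The claim involves only $(Q_1,Q_2)$, so in this proof we may take $h$ to be an
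independent standard Gaussian vector. By Lemma~\ref{l:good} and
Lemma~\ref{l:count}(iii), there are $c_0,L_0>0$, depending only on $\varepsilon$, with
\[
\PP\big(\inf\nolimits_K\Psi<-25d/\eta\big)\le L_0e^{-c_0d}.
\]
Condition on $(Q_1,Q_2)$. Let $a$ minimize $\norm{a_1+a_2}$ over the unit vectors of
$K$, and call the minimum $\varsigma$. The variable
$\ell=\scal{g}{a_1+a_2}-\scal{h}{a_2}$ is a centred Gaussian with variance
$\varsigma^2+\norm{a_2}^2\ge\frac13$. Hence $\ell\ge\sqrt{c_0d/12}$ with probability
at least $\frac14e^{-c_0d/4}$. If this happens and
$\varsigma^2<\eta':=c_0\eta/600$, then
\[
\inf_{t\ge0}\Psi(ta)=\inf_{t\ge0}\big(\tfrac12t^2\varsigma^2-t\ell\big)<-25d/\eta .
\]
Therefore $\PP(\varsigma^2<\eta')\le4L_0e^{-3c_0d/4}$.
\end{proof}

\begin{theorem}[\textbf{dimension-free quadratic growth}]\label{t:growth}
There is $\mu>0$, depending only on $\varepsilon$, with the following property.
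Let $D_1,D_2$ be any closed convex cones with $\delta(D_i)\ge\varepsilon d$ and
$\delta(D_1)+\delta(D_2)\le(1-\varepsilon)d$. With probability at least
$1-Le^{-cd}$ there is $\overline a\in K$ such that
\begin{equation}\label{e:QG}
(\forall a\in K)\qquad\Psi(a)\ge\Psi(\overline a)+\mu\norm{a-\overline a}^2,
\end{equation}
and such that the vectors $\overline a_i$ and
$\overline b_i=w_i-\overline a_1-\overline a_2$ have norm at least $\mu\sqrt d$.
\end{theorem}
\begin{proof}
In Steps 1--4 the cones are polyhedral. Set
\[
\nu=\min\Big\{\frac{\eta'}2,\frac{\beta^2\eta^4}{3200}\Big\},\qquad
\tau=\frac{10\nu}{\beta\eta^2},\qquad\mu=\frac\nu{16}.
\]
Then $\nu\le\eta/2$, $\tau^2\le\nu/32$, $\tau\le\frac12$ and $\mu\le\beta$.

\textsc{Step 1: minimizers of $\Psi_\nu$ lie on good faces.}
Let $\mathcal M(F)\subseteq\cS_\nu(F)$ be the event that, in addition, the solution
of \eqref{L} minimizes $\Psi_\nu$ over $K$. On the event of Lemma~\ref{l:coer},
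$\Psi_\nu$ is coercive on $K$, so it has a minimizer $a$. Choose $F$ with
$a_i\in Q_i\ri F_i$. The first-order condition gives $b_i\in Q_iF_i^\diamond$, so $a$
solves \eqref{L}. By Lemma~\ref{l:count}(i)\&(ii), we obtain
$\sum_F\PP(\mathcal M(F))\ge1-Le^{-cd}$ and
\[
\PP\big(\mathcal M(F)\setminus\cG(F)\big)\le\PP\big(\cS_\nu(F)\setminus\cG(F)\big)
=\omega(F)\,\PP(\cG(F)^{\mathsf c}).
\]
Lemma~\ref{l:good} now yields
\begin{equation}\label{e:mass}
\sum\nolimits_F\PP\big(\mathcal M(F)\cap\cG(F)\big)\ge1-Le^{-cd}.
\end{equation}

\textsc{Step 2: a measure-preserving rotation.}
Fix $F$ and work on $\cG(F)$. Let $(\overline a,\overline b)$ solve (L$_0$) and let
$(\tilde a,\tilde b)$ solve \eqref{L}. By \eqref{e:H},
$\tilde a-\overline a=\nu(H-\nu\Id)^{-1}\overline a$, and
\[
\norm{\tilde b-\overline b}\le\norm{\tilde a-\overline a}
\le10\nu\sqrt d/\eta^2=\tau\beta\sqrt d .
\]
By (G3), each of the four vectors moves by at most $\tau$ times its norm. So the
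corresponding unit vectors move by at most $2\tau$. Let $O_i$ act on $E_i$ as the
plane rotation that takes the direction of $\overline a_i$ to that of $\tilde a_i$.
Let it act on $E_i^\perp$ in the same way for $\overline b_i$ and $\tilde b_i$. Then
\begin{equation}\label{e:rot}
\norm{O_i-\Id}\le2\tau,\qquad\tilde a_i=s_iO_i\overline a_i,\qquad
\tilde b_i=t_iO_i\overline b_i,\qquad\text{with }s_i,t_i\in[\tfrac12,\tfrac32].
\end{equation}
The matrix $O_i$ is a measurable function of $(E_1,E_2,g)$ and lies in
$O(E_i)\times O(E_i^\perp)$. Hence the map
\[
\Theta_F\colon(Q_1,Q_2,g)\mapsto(O_1Q_1,O_2Q_2,g)
\]
leaves $(E_1,E_2,g)$ unchanged. By the conditional invariance used in
Lemma~\ref{l:count}(ii), it preserves the probability measure on $\cG(F)$.

\textsc{Step 3: transfer of the growth inequality.}
Suppose that $(Q_1,Q_2,g)\in\cG(F)$ and $\Theta_F(Q_1,Q_2,g)\in\mathcal M(F)$.
By \eqref{e:rot}, $(Q_1,Q_2,g)\in\cS_0(F)$. Moreover, $\tilde a$ minimizes $\Psi_\nu$
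over $O_1K_1\times O_2K_2$. Let $a\in K$, and put $k=a-\overline a$ and
$\tilde k_i=\frac12O_ik_i$. Then
\[
\tilde a_i+\tilde k_i=O_i\big((s_i-\tfrac12)\overline a_i+\tfrac12a_i\big)\in O_iK_i .
\]
Expanding $\Psi_\nu(\tilde a+\tilde k)\ge\Psi_\nu(\tilde a)$ gives
\[
\frac\nu8\norm k^2\le-\sum_i\frac{t_i}2\scal{\overline b_i}{k_i}
+\frac18\norm{O_1k_1+O_2k_2}^2 .
\]
We have $\scal{\overline b_i}{k_i}\le0$ because $\overline b_i\in N_{K_i}\overline a_i$.
Also $\norm{O_1k_1+O_2k_2}^2\le2\norm{k_1+k_2}^2+16\tau^2\norm k^2$ by \eqref{e:rot}.
Thus
\[
\Big(\frac\nu8-2\tau^2\Big)\norm k^2
\le-\scal{\overline b}{k}+\frac12\norm{k_1+k_2}^2=\Psi(a)-\Psi(\overline a).
\]
Since $2\tau^2\le\nu/16$, this proves \eqref{e:QG}. The norm bounds follow from (G3).

\textsc{Step 4: summation.}
The conclusion of the theorem holds on each event
$\Theta_F^{-1}(\mathcal M(F)\cap\cG(F))$. These events are disjoint because they lie
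in the events $\cS_0(F)$. By Step~2 and \eqref{e:mass}, their union has probability
at least $1-Le^{-cd}$.

\textsc{Step 5: arbitrary cones.}
Choose increasing polyhedral cones $D_i^l\subseteq D_i$ with dense union. Then
$P_{D_i^l}\to P_{D_i}$ pointwise, so $\delta(D_i^l)\to\delta(D_i)$. For large $l$ the
polyhedral case applies with $\varepsilon/2$ in place of $\varepsilon$. Take the
corresponding $\mu,c,L$. By Fatou's lemma, with probability at least $1-Le^{-cd}$
the conclusion holds for infinitely many $l$, with minimizers $\overline a^l$.
Taking $a=0$ in \eqref{e:QG} gives
\begin{equation}\label{e:bdd}
\mu\norm{\overline a^l}\le\norm{(w_1,w_2)}.
\end{equation}
Let $\overline a\in K$ be a cluster point. It inherits the norm bounds, and it
satisfies \eqref{e:QG} for $a$ in a dense subset of $K$. By continuity, \eqref{e:QG}
holds on $K$.
\end{proof}

We return to the random $h$ of Section~\ref{s:aux}. Let $\Omega$ be the event that
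the conclusion of Theorem~\ref{t:growth} holds and $\norm w,\norm q\le2\sqrt d$.
Conditioning on $h$ gives
\[
\boxed{\;\PP(\Omega)\ge1-Le^{-cd}.\;}
\]
This event does not depend on $r_1,r_2,\lambda$ or $z_0$.

\begin{corollary}\label{c:eb}
On $\Omega$ the following hold.
\begin{enumerate}
\item Problem \eqref{P} has a solution, and $\mu\sqrt d\le\norm{\overline x}\le L\sqrt d$.
In the consistent regime $U\cap V\ne\varnothing$. In the inconsistent regime
$\norm v\ge\mu\sqrt d$.
\item The map $S$ has a fixed point $\overline u$. For every $u\in X$, with $(x,y)$ as
in Lemma~\ref{l:form}(i),
\[
\norm{u-\overline u}+\norm{x-\overline x}+\norm{x-y-v}\le M\norm{u-Su}.
\]
The constant $M$ depends only on $\varepsilon$, an upper bound for $|\sigma_1|$ and
$|\sigma_2|$, and a lower bound for $\Delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Use Lemma~\ref{l:form}(ii) and Theorem~\ref{t:growth}, and bound
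$\norm{\overline a}$ as in \eqref{e:bdd}.

(ii): For any $u_1,u_2$, put $e_i=a_1+a_2+b_i-w_i$. By \eqref{e:ab},
\[
u_1+\Phi_2u_2-p_1=(1-\sigma_1)e_1-\sigma_2e_2,\qquad
u_2+\Phi_1u_1-p_2=(1-\sigma_2)e_2-\sigma_1e_1 .
\]
For $u_i=\Delta\overline a_i+(1-\sigma_i)\overline b_i$ we have
$(a,b)=(\overline a,\overline b)$ and $e=0$. So
$\overline u=\Delta\overline a_1+(1-\sigma_1)\overline b_1$ is a fixed point of $S$.
For $(u_1,u_2)=(u,p_2-\Phi_1u)$, the two left-hand sides are $u-Su$ and $0$. Hence
\[
e_1=\frac{1-\sigma_2}\Delta(u-Su),\qquad e_2=\frac{\sigma_1}\Delta(u-Su).
\]
Since $e\in\nabla\Psi(a)+N_Ka$, convexity and \eqref{e:QG} give
$\mu\norm{a-\overline a}^2\le\scal{e}{a-\overline a}$. Thus
$\norm{a-\overline a}\le\norm e/\mu$. Next,
$b_i-\overline b_i=e_i-(a_1-\overline a_1)-(a_2-\overline a_2)$. By \eqref{e:ab} and
Lemma~\ref{l:form}, the three vectors to be estimated are linear combinations of the
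$a_i-\overline a_i$ and $b_i-\overline b_i$.
\end{proof}

\section{Dynamic consequences}\label{s:dyn}

By Corollary~\ref{c:eb}(i), $\err_n/\sqrt d$ is a relative error up to constant factors.

\begin{theorem}[\textbf{dimension-free linear convergence}]\label{t:DR}
Let $r_1,r_2\ge0$ with $r_1+r_2>0$, and let $\lambda\in\left]0,1\right]$. Suppose that
$\lambda<1$ or $r_1r_2>0$. There are $\vartheta<1$ and $M'>0$, depending only on
$(\varepsilon,r_1,r_2,\lambda)$, such that on $\Omega$
\[
(\forall z_0\in X)(\forall n\ge0)\qquad
\err_n\le M'\vartheta^n\big(\norm{z_0}+\sqrt d\big).
\]
\end{theorem}
\begin{proof}
We have $\Phi_i=\frac{r_i}{1+r_i}\Id+\frac1{1+r_i}(2P_{K_i}-\Id)$. So $\Phi_i$ is
nonexpansive, and it is averaged if $r_i>0$. The same holds for
$p_1-\Phi_2(p_2-\cdot)$. Compositions of averaged maps are averaged
\cite[Section~4.5]{BC}. Hence $S_\lambda=(1-\lambda)\Id+\lambda S$ is
$\alpha$-averaged for some $\alpha<1$ that depends only on $(r_1,r_2,\lambda)$.
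By Corollary~\ref{c:eb}(ii), every $u\in X$ satisfies
\[
\norm{S_\lambda u-\overline u}^2
\le\norm{u-\overline u}^2-\frac{1-\alpha}\alpha\lambda^2\norm{u-Su}^2
\le\Big(1-\frac{(1-\alpha)\lambda^2}{\alpha M^2}\Big)\norm{u-\overline u}^2 .
\]
Let $\vartheta^2$ be the factor in parentheses, and let $u$ correspond to $z_0$.
The map $\Id-S$ is $2$-Lipschitz and vanishes at $\overline u$. Two more uses of
Corollary~\ref{c:eb}(ii) give $\err_n\le2M^2\vartheta^n\norm{u-Su}$.
Finally, $\norm{u-Su}\le2\norm u+\norm{p_1}+\norm{p_2}$.
\end{proof}

For the rest of this section we take
\begin{equation}\label{e:tuned}
\boxed{\;\lambda=1,\qquad r_i=1-2\kappa_i,\qquad z_0=0.\;}
\end{equation}
One of the $r_i$ may be negative, which Corollary~\ref{c:eb} allows. Now
$\sigma_i=\kappa_i$ and $\Delta\ge\varepsilon$, so $M\le L$, and $\Phi_i$ is
$(1/\varepsilon)$-Lipschitz. Let $u^0$ correspond to $z_0$. It is a multiple of $g$
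with $\norm{u^0}\le\norm g$. We split each iteration into two half-steps:
\[
u^{k+1}=p_j-\Phi_iu^k,\qquad
(i,j)=\begin{cases}(1,2)&\text{for even }k,\\(2,1)&\text{for odd }k.\end{cases}
\]
Thus $u^{2n}=S^nu^0$. The purpose of \eqref{e:tuned} is that the outputs of $\Phi_i$
become nearly orthogonal to all of its inputs.

\begin{lemma}\label{l:orth}
If $k$ and $l$ have the same parity, then $\scal{\Phi_iu^k}{u^l}=o(d)$.
\end{lemma}
\begin{proof}
We build a sequence $\hat u^k$ for which the orthogonality is exact. Alongside it we
keep three mutually orthogonal subspaces, whose orthonormal bases are extended as
they grow. Start with $\hat u^0=u^0$, $X_0=\spn\{g,h\}$ and $X_1=X_2=\{0\}$.
At step $k$, let $I_k$ be the current space $X_0+X_j$. It contains $\hat u^k$. Set
\[
f^k=P_{I_k^\perp}\Phi_i\hat u^k,\qquad\hat u^{k+1}=p_j-f^k,
\]
and replace $X_i$ by $X_i+\RR f^k$. The three subspaces stay orthogonal. Hence
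$\scal{f^k}{\hat u^l}=0$ whenever $k$ and $l$ have the same parity.

We claim that $\norm{P_{I_k}\Phi_i\hat u^k}=o(1)\norm{\hat u^k}$. Reveal the rotations
only as they are needed. Before step $k$, $Q_i\tran$ has been revealed on
$X_i+I_{k-2}$, where $I_{-2}=I_{-1}=\{0\}$. First reveal $Q_i\tran e$ for each basis
vector $e$ of $I_k$ that is not in $I_{k-2}$. The vector
$\Gamma_i(Q_i\tran\hat u^k)$, where $\Gamma_i=P_{D_i}-\kappa_i\Id$, is then known.
Next reveal its image under $Q_i$, which is $(1-\kappa_i)\Phi_i\hat u^k$.
After this, $Q_i\tran$ has been revealed on the sum of $I_k$ and the enlarged $X_i$.

Each vector $e$ above is orthogonal to the subspace on which $Q_i\tran$ was already
known. By Fact~\ref{f:haar}, $Q_i\tran e$ is conditionally uniform on the unit sphere
of a subspace of bounded codimension. We may generate it by projecting a new
$N(0,\Id/d)$ vector onto that subspace and normalizing. This moves the Gaussian
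vector by $o(1)$. Let $Z$ be the matrix whose columns are the basis of $I_k$. Then
$Q_i\tran Z$ is within $o(1)$ of the leading columns of a $d\times(k+2)$ matrix with
independent $N(0,1/d)$ entries. Writing $\hat u^k=Z\xi$, we get from
Lemma~\ref{l:gauss}(ii), which is uniform in $\xi$, that
\[
(1-\kappa_i)\norm{P_{I_k}\Phi_i\hat u^k}
=\norm{(Q_i\tran Z)\tran\,\Gamma_i(Q_i\tran Z\xi)}=o(1)\norm\xi .
\]
This proves the claim. The maps $\Phi_i$ are Lipschitz and vanish at $0$. So induction
on $k$ shows that $\norm{\hat u^k}/\sqrt d$ is bounded in probability, and that
$\hat u^k-u^k$ and $f^k-\Phi_iu^k$ have norm $o(\sqrt d)$. The lemma follows.
\end{proof}

\begin{theorem}[\textbf{rate of the Peaceman--Rachford algorithm}]\label{t:PR}
Use the parameters \eqref{e:tuned}. There is $L$, depending only on $\varepsilon$,
such that for every fixed $n\ge0$
\[
\PP\big(\err_n\le L\rho^n\sqrt d\big)\to1\qquad\text{as }d\to\infty,
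\]
uniformly over all closed convex cones that satisfy \eqref{e:ass}.
\end{theorem}
\begin{proof}
Set $\rho_i=\sqrt{\kappa_i/(1-\kappa_i)}$, so that $\rho=\rho_1\rho_2$. Apply
Lemma~\ref{l:gauss}(i) to $K_i$ and use Lemma~\ref{l:orth}. This gives
\[
\norm{u^{k+3}-u^{k+1}}^2=\norm{\Phi_iu^{k+2}-\Phi_iu^k}^2
\le\rho_i^2\norm{u^{k+2}-u^k}^2+o(d).
\]
Hence $\norm{u^{2n}-Su^{2n}}\le\rho^n\norm{u^0-Su^0}+o(\sqrt d)$. On $\Omega$ we have
$\norm{u^0-Su^0}\le L\sqrt d$, and $\err_n\le M\norm{u^{2n}-Su^{2n}}$ by
Corollary~\ref{c:eb}(ii). Since $\rho^n\ge\varepsilon^n$, the term $o(\sqrt d)$ is at
most $\rho^n\sqrt d$ with probability tending to one.
\end{proof}

A \emph{projection method with budget $2n$} is any measurable, possibly randomized,
procedure of the following kind. It is given $C_1,C_2,w,q$. It makes $2n$ evaluations
of $P_U$ or $P_V$ in total, in any order and at adaptively chosen points. It then
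returns a point $\hat x\in X$. No linear span condition is imposed.

\begin{theorem}[\textbf{optimality of the Peaceman--Rachford algorithm}]\label{t:lower}
Let $C_1,C_2$ be subspaces that satisfy \eqref{e:ass}, and fix $n\ge0$. Then, uniformly
over all projection methods with budget $2n$,
\[
\PP\big(\norm{\hat x-\overline x}\ge\tfrac12\varepsilon^2\rho^n\sqrt d\big)\to1
\qquad\text{as }d\to\infty .
\]
\end{theorem}
\begin{proof}
The maps $Y_i=\Phi_i/\rho_i=(P_{K_i}-\kappa_i\Id)/\sqrt{\kappa_i(1-\kappa_i)}$ are now
symmetric matrices, and $Y_i^2=\Id+t_iY_i$ with $|t_i|\le L$. A \emph{word} is a
product, possibly empty, in which $Y_1$ and $Y_2$ alternate. Let
$\zeta_1,\dots,\zeta_{2n+1}$ be further independent standard Gaussian vectors, and put
$\mathcal Z=\{w,q,\zeta_1,\dots,\zeta_{2n+1}\}$. Let $\cK_t$ be the span of the vectors
$W\zeta$, where $\zeta\in\mathcal Z$ and $W$ is a word of length at most $t$. Then
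$P_{K_i}\cK_t\subseteq\cK_{t+1}$.

\textsc{Step 1: reduction to $\cK_{2n}$.}
We condition on the internal randomness of the method. An evaluation of $P_U$ or $P_V$
is equivalent to one of $P_{K_1}$ or $P_{K_2}$, so we let the method query the latter.
We count $\hat x$ as query number $2n+1$. We construct orthogonal matrices
$O_0=\Id,O_1,\dots,O_{2n+1}$ that fix $w$ and $q$, where $O_t$ is a function of the
instance and of $\zeta_1,\dots,\zeta_t$. They will have two properties:
\begin{enumerate}[label=(\alph*)]
\item the instance $(O_tQ_1,O_tQ_2,w,q)$ has the same law as $(Q_1,Q_2,w,q)$;
\item on that instance, query number $s$ lies in $O_t\cK_{s-1}$ for each $s\le t$.
\end{enumerate}
Given $O_t$, run the method on the instance in (a). Let $\mathcal L$ be the span of
$w$, $q$ and the first $t$ queries and answers, and let $\xi$ be the next query.
By (b), $\mathcal L\subseteq O_t\cK_t$. Let $O$ be the reflection that fixes
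$\mathcal L$ pointwise and takes the direction of $P_{\mathcal L^\perp}O_t\zeta_{t+1}$ to
that of $P_{\mathcal L^\perp}\xi$. If $\xi\in\mathcal L$, take $O=\Id$. Set $O_{t+1}=OO_t$.

The first $t$ queries and answers are the same for $O_{t+1}$ as for $O_t$, and
\[
\xi\in O(\mathcal L+\RR O_t\zeta_{t+1})\subseteq O_{t+1}\cK_t .
\]
This gives (b). A projection can be evaluated by one query to the transposed rotation
and one to the rotation. So, by Fact~\ref{f:haar}, the conditional law of the instance
given $w$, $q$ and the first $t$ answers is invariant under the orthogonal maps that fix
$\mathcal L$ pointwise. The vector $O_t\zeta_{t+1}$ is standard Gaussian and independent
of that instance. Hence $O$ is conditionally independent of the instance, and (a) follows.

The solution of the last instance is $O_{2n+1}\overline x$, and the output on it lies
in $O_{2n+1}\cK_{2n}$. It therefore suffices to bound the distance from $\overline x$
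to $\cK_{2n}$ from below.

\textsc{Step 2: words are nearly orthonormal.}
Let $W,W'$ be words. By $Y_i^2=\Id+t_iY_i$ and induction on the length,
$W\tran W'-\mathbf 1_{W=W'}\Id$ is a combination of nonempty words with bounded
coefficients. Fact~\ref{f:sub}(ii) gives
$d^{-1}\tr(W\tran W')=\mathbf 1_{W=W'}+o(1)$. The elements of $\mathcal Z$ are
independent Gaussian vectors, independent of the words. So, for words of bounded
length, the Gram matrix of the vectors $W\zeta/\sqrt d$ is $\Id+o(1)$.

\textsc{Step 3: the solution contains a long word.}
Let $N>n$. The iterates for \eqref{e:tuned} satisfy
\[
u^{2N}=\sum_{k<N}\rho^k(Y_2Y_1)^k(p_1-\rho_2Y_2p_2)+\rho^N(Y_2Y_1)^Nu^0 .
\]
No word here has $Y_1$ as its leftmost factor, and the coefficient of $(Y_2Y_1)^ng$ is
$\Delta\rho^n$. By Lemma~\ref{l:form}(i), $x_N$ is a multiple of $u^{2N}$ plus
$\chi Y_1u^{2N}$. Here $\chi=-\rho_1$ in the consistent regime, and
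$\chi=\sqrt{\kappa_1(1-\kappa_1)}/\Delta$ in the inconsistent regime. In both cases
$|\chi|\ge\varepsilon$. So the coefficient of $Y_1(Y_2Y_1)^ng$ in $x_N$ has modulus at
least $\varepsilon^2\rho^n$. This word has length $2n+1$, so subtracting an element of
$\cK_{2n}$ does not change its coefficient. By Step~2, with probability tending to one,
the distance from $x_N$ to $\cK_{2n}$ is at least $\frac34\varepsilon^2\rho^n\sqrt d$.
By \eqref{e:rho} we can fix $N$ with $L\rho^N\le\frac14\varepsilon^2\rho^n$.
Theorem~\ref{t:PR} then completes the proof.
\end{proof}

\begin{remark}
Fix an accuracy $t\in\left]0,1\right[$ and let $d\to\infty$. By Theorems~\ref{t:PR}
and~\ref{t:lower}, for the worst pair of cones with given integer statistical
dimensions, the number of projections needed to reach
$\norm{\hat x-\overline x}\le t\sqrt d$ with high probability is
\[
2\,\frac{\log(1/t)}{\log(1/\rho)}+O(1),
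\]
where the additive term is bounded in terms of $\varepsilon$ alone. The count per digit
blows up at the phase transition, since
$1-\rho^2=|\delta_1+\delta_2-1|/((1-\kappa_1)(1-\kappa_2))$.
\end{remark}

\section{Application to linearly constrained problems}\label{s:app}

Here we suppose that
\[
\boxed{\;\delta(C_1)=d/2\quad\text{and}\quad C_2\text{ is a subspace of codimension }m.\;}
\]
The first condition holds for every self-dual cone. Examples are the nonnegative
orthant, the Lorentz cone, the positive semidefinite cone, and their products.
After multiplying all data by $Q_1\tran$, we may think of $U=C_1$ and
$V=\{x\mid Gx=Gq\}$, where $G$ is an $m\times d$ Gaussian matrix. The inconsistent
regime is $m>d/2$.

\begin{example}\label{x:selfdual}
The parameters \eqref{e:tuned} are $r_1=0$ and $r_2=|1-2m/d|$, and
\[
\rho=\sqrt{\min\{m,d-m\}/\max\{m,d-m\}} .
\]
For $m>d/2$ the iteration is
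\[
x_n=P_Uz_n,\qquad y_n=P_V(2x_n-z_n),\qquad
z_{n+1}=\tfrac dm\,y_n-\big(\tfrac dm-1\big)(2x_n-z_n).
\]
It approximates $\overline x$ by $x_n$ and $v$ by $x_n-y_n$, both at the rate of
Theorem~\ref{t:PR}.
\end{example}
\begin{proof}
We have $\kappa_1=\frac12$ and $\kappa_2=\min\{m,d-m\}/d$.
\end{proof}

In the next two examples $m>d/2$, but we use the pair \eqref{e:direct}, as is done
in \cite{BCKMS}. The first example explains why we replaced it by \eqref{e:yosida}.

\begin{example}\label{x:lorentz}
Let $C_1$ be the Lorentz cone. Use \eqref{e:direct} with any $r_1,r_2\ge0$ such that
$r_1+r_2>0$, any $\lambda\in\left]0,1\right]$ and any $z_0$. This includes Dykstra's
algorithm. Then, almost surely on $\Omega$,
\[
\liminf_{n\to\infty}\,n\err_n>0 .
\]
\end{example}
\begin{proof}
Put $E=Q_2C_2$, so that $v\in E^\perp$. Neither $\overline x$ nor $E$ depends on $w$.
Hence $P_E(\overline x-w)\ne0$ almost surely. Suppose that $n\err_n\to0$ along a
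subsequence. By the definition of the resolvents,
\[
t_n:=z_n-x_n-r_1(x_n-w)\in N_Ux_n,\qquad 2x_n-z_n-y_n-r_2(y_n-w)\in E^\perp .
\]
Adding and projecting, we get
\begin{equation}\label{e:lor}
P_Et_n=P_E\big(x_n-y_n-r_1(x_n-w)-r_2(y_n-w)\big).
\end{equation}
The iteration is nonexpansive, so $\norm{z_n}=O(n)$ and $\norm{t_n}=O(n)$. Since
$\overline x\ne0$, the boundary of $U$ is smooth near $\overline x$, with outer unit
normal $-v/\norm v\in E^\perp$ at $\overline x$. Thus
$\norm{P_Et_n}=O(n\norm{x_n-\overline x})\to0$ along the subsequence. The right-hand side
of \eqref{e:lor} tends to $-(r_1+r_2)P_E(\overline x-w)\ne0$, a contradiction.
\end{proof}

\begin{example}\label{x:orthant}
Let $C_1=\RR^d_+$ and $1-m/d\to\kappa\in\left]0,\frac12\right[$. Use \eqref{e:direct}
with $r_2=0$ and $\gamma=1/(1+r_1)\in\left]0,1\right[$, as in
\cite[Example~5.7]{BCKMS}. With probability tending to one, every orbit eventually
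follows one affine map, and
\[
\limsup_{n\to\infty}\norm{x_n-\overline x}^{1/n}\le\varrho(\lambda,\gamma).
\]
Here $\varrho(\lambda,\gamma)$ is the spectral radius of the linear part of that map on
$E_1+E_2$, where $E_1$ is the span of the smallest face of $U$ that contains
$\overline x$ and $E_2=Q_2C_2$. Moreover:
\begin{enumerate}
\item $\varrho\big(1,\tfrac d{2m}\big)=\rho+o(1)$;
\item $\varrho(\lambda,\gamma)\ge\rho-o(1)$ for every fixed $(\lambda,\gamma)$.
\end{enumerate}
\end{example}
\begin{proof}
By Lemma~\ref{l:good} we may work on one of the events $\cS_0(F)$. Then
$\overline x\in Q_1\ri F_1$ and $-v\in Q_1\ri F_1^\diamond$. By
\cite[Proposition~5.5 and Fact~5.2]{BCKMS}, $x_n\to\overline x$ and
$z_n/n\to-2\lambda v$. So the vectors $t_n=\gamma z_n+(1-\gamma)w-x_n\in N_Ux_n$ satisfy
$t_n/n\to-2\lambda\gamma v$. As $U$ has finitely many normal cones, $-v\in N_Ux_n$ for
large $n$. This forces $x_n\in Q_1F_1$, and then $x_n\in Q_1\ri F_1$ because
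$x_n\to\overline x$. Thus eventually $x_n=P_{E_1}(\gamma z_n+(1-\gamma)w)$, and the
iteration is affine with linear part
\[
\Lambda=(1-\lambda)\Id+\lambda(2P_{E_2}-\Id)(2\gamma P_{E_1}-\Id).
\]
Both $E_1+E_2$ and its orthogonal complement are invariant under $\Lambda$. Since
$x_{n+1}-x_n=\gamma P_{E_1}(z_{n+1}-z_n)$, the bound on the limit superior follows.

If $\mathcal B(F)$ are events determined by $(E_1,E_2)$, then
$\sum_F\PP(\cS_0(F)\cap\mathcal B(F))\le\sum_F\omega(F)\PP(\mathcal B(F))$ by
Lemma~\ref{l:count}(ii). Together with Fact~\ref{f:faces}, this shows that
Fact~\ref{f:sub}(iii) applies to the face selected by the solution. In particular,
with probability tending to one, $E_1+E_2$ is the orthogonal sum of
$E_1\cap E_2^\perp$ and $d-m$ principal planes. On a plane with angle $\theta$, the
product $(2P_{E_2}-\Id)(2\gamma P_{E_1}-\Id)$ has trace $2\gamma t$ and determinant
$2\gamma-1$, where $t=\cos2\theta$. By continuity of the eigenvalues we may pass to the
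limit, in which $t$ ranges over $[-s,s]$ and $\rho^2=\kappa/(1-\kappa)$.

(i): In the limit, $2\gamma-1=\rho^2$ and $\gamma s=\rho$. So both eigenvalues on each
plane have modulus $\rho$. The eigenvalue on $E_1\cap E_2^\perp$ is $-\rho^2$.

(ii): On a plane, the trace and determinant of $\Lambda$ are affine in $t$. So the
trace of $\Lambda^n$ is a polynomial $\pi_n(t)$ of degree at most $n$, and
$\pi_n(1)=1+(1-2\lambda(1-\gamma))^n\to1$. Since $1/s=(\rho+\rho^{-1})/2$, the extremal
property of Chebyshev polynomials gives $\max_{[-s,s]}|\pi_n|\ge\rho^n|\pi_n(1)|$.
Also, $|\pi_n(t)|$ is at most twice the $n$th power of the spectral radius on that plane.
Take $n$th roots and let $n\to\infty$.
\end{proof}

So the asymptotically best choice is Peaceman--Rachford with $\gamma=d/(2m)$, which
depends on $(m,d)$ only. This agrees qualitatively with the experiments in
\cite{BCKMS}. Their matrices are not Gaussian and have planted signs, so the formula is
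not a statement about their tables.

\section{Conclusion and future work}\label{s:conc}

For arbitrary closed convex cones in random position, and away from the phase
transition, splitting methods compute the generalized solution and the gap vector at a
dimension-free linear rate. The best rate that a projection method can guarantee from
the statistical dimensions is $\rho$, and Peaceman--Rachford attains it.

Three questions remain. First, Theorem~\ref{t:DR} holds for all $n$ but its factor is not
sharp, while the sharp factor in Theorem~\ref{t:PR} is proved for fixed $n$ as
$d\to\infty$. We do not know whether the sharp bound holds uniformly in $n$. Second,
Theorem~\ref{t:lower} gives optimality over the class of all cones. A particular cone may
admit a faster method, and we have not determined the optimal rate for the orthant or for
the semidefinite cone. Third, the counting argument of Section~\ref{s:static} uses
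homogeneity. Extending it to boxes would cover the other test problem of \cite{BCKMS}.

\begin{thebibliography}{99}\small

\bibitem{AB} D. Amelunxen and P. B\"urgisser, Probabilistic analysis of the Grassmann
condition number, \emph{Found. Comput. Math.} 15 (2015).

\bibitem{AL1} D. Amelunxen and M. Lotz, Intrinsic volumes of polyhedral cones: a
combinatorial perspective, \emph{Discrete Comput. Geom.} 58 (2017).

\bibitem{AL2} D. Amelunxen and M. Lotz, Average-case complexity without the black swans,
\emph{J. Complexity} 41 (2017).

\bibitem{ALMT} D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, Living on the edge:
phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014).

\bibitem{AC} F.J. Arag\'on Artacho and R. Campoy, Optimal rates of linear convergence of
the averaged alternating modified reflections method for two subspaces,
\emph{Numer. Algorithms} 82 (2019).

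\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{BM} H.H. Bauschke and W.M. Moursi, On the Douglas--Rachford algorithm for
solving possibly inconsistent optimization problems, arXiv:2106.11547.

\bibitem{BCKMS} R.S. Burachik, B.I. Caldwell, C.Y. Kaya, W.M. Moursi and M. Saurette,
On the Douglas--Rachford and Peaceman--Rachford algorithms in the presence of uniform
monotonicity and the absence of minimizers, arXiv:2201.06661, version of May 2024.

\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower
bounds for log-concave sampling, \emph{J. ACM} 71 (2024).

\bibitem{CS} B. Collins and P. \'Sniady, Integration with respect to the Haar measure on
unitary, orthogonal and symplectic group, \emph{Comm. Math. Phys.} 264 (2006).

\bibitem{DS} K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and
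Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces I}, North-Holland, 2001.

\bibitem{DZ} L. Demanet and X. Zhang, Eventual linear convergence of the
Douglas--Rachford iteration for basis pursuit, \emph{Math. Comp.} 85 (2016).

\bibitem{DH} F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic
projections algorithm: the polyhedral case, \emph{Numer. Funct. Anal. Optim.} 15 (1994).

\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of operator
splitting methods for conic programming, arXiv:2608.16054.

\bibitem{FG} M. F\"alt and P. Giselsson, Optimal convergence rates for generalized
alternating projections, \emph{Proc. IEEE Conference on Decision and Control}, 2017.

\bibitem{FPRSS} A.K. Fletcher, P. Pandit, S. Rangan, S. Sarkar and P. Schniter, Plug-in
estimation in high-dimensional linear inverse problems: a rigorous analysis,
\emph{Proc. NeurIPS}, 2018.

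\bibitem{GAK} C. Gerbelot, A. Abbara and F. Krzakala, Asymptotic errors for
high-dimensional convex penalized linear regression beyond Gaussian matrices,
\emph{Proc. COLT}, 2020.

\bibitem{Johnstone} I.M. Johnstone, Multivariate analysis and Jacobi ensembles: largest
eigenvalue, Tracy--Widom limits and rates of convergence, \emph{Ann. Statist.} 36 (2008).

\bibitem{LHLGY} H. Li, Y. Huang, H. Liu, D. Ge and Y. Ye, GPU-accelerated conic quadratic
programming with local linear convergence under strict complementarity, arXiv:2608.09159.

\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two
nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979).

\bibitem{Lu} Y.M. Lu, Householder Dice: a matrix-free algorithm for simulating dynamics
on Gaussian and random orthogonal ensembles, \emph{IEEE Trans. Inform. Theory} 67 (2021).

\bibitem{MP} J. Ma and L. Ping, Orthogonal AMP, \emph{IEEE Access} 5 (2017).

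\bibitem{MT} M.B. McCoy and J.A. Tropp, From Steiner formulas for cones to concentration
of intrinsic volumes, \emph{Discrete Comput. Geom.} 51 (2014).

\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi, Sharp time--data tradeoffs for
linear inverse problems, \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{RSF} S. Rangan, P. Schniter and A.K. Fletcher, Vector approximate message
passing, \emph{IEEE Trans. Inform. Theory} 65 (2019).

\bibitem{Wachter} K.W. Wachter, The limiting empirical measure of multiple discriminant
ratios, \emph{Ann. Statist.} 8 (1980).

\bibitem{Xiong} Z. Xiong, High-probability polynomial-time complexity of restarted PDHG
for linear programming, arXiv:2501.00728.

\end{thebibliography}
\end{document}
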